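# Well-Chosen Signs Make Sparse Solutions Unique, Unless There Are Too Many Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\mathbf{A}$ be an arbitrary real matrix with $k$ columns and mutual coherence $\mu$. We ask whether a sign can be prescribed for each unknown so that every sparse solution of $\mathbf{Ax}=\mathbf{b}$ obeying these signs is the only solution that obeys them. We show that the largest sparsity for which this is always possible is $\min\{1/(2\mu),\,(k\mu^3)^{-2}\}$, up to rounding and logarithmic factors in the second term. Thus the Basis Pursuit bound $1/(2\mu)$ is asymptotically attained, with no objective function, for up to about $\mu^{-5/2}$ columns. The guarantee then decays, and it disappears at about $\mu^{-3}$ columns. Suitable signs are obtained by orienting the columns toward a random half-space. We also show that one-sided coherence, even with the best signs, weights and preconditioner, certifies in the worst case only the square root of the second term.**

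## I. Introduction

We study underdetermined systems with sign constraints,

$$\mathbf{Ax}=\mathbf{b},\qquad \sigma_jx_j\ge 0\quad (j=1,\dots,k), \tag{1}$$

where $\mathbf{A}\in\mathbb{R}^{n\times k}$ has unit columns $\mathbf{a}_j$ and $\sigma\in\{\pm1\}^k$. For an integer $s\ge0$, call the pattern $\sigma$ *$s$-good* if, for every $\mathbf{b}$, a solution of (1) with at most $s$ non-zeros is its only solution. Such a solution can be recovered by solving a feasibility problem.

Bruckstein, Elad and Zibulevsky [1], [2] gave a sufficient condition for this property. Suppose that $\mathbf{A}^T\mathbf{h}$ has no zero entry and has sign pattern $\sigma$, and let $\mathbf{D}_{\mathbf h}$ have the columns $\mathbf{d}_j=\mathbf{a}_j/(\mathbf{a}_j^T\mathbf{h})$. Their theorem shows that $\sigma$ is $s$-good if

$$s<\frac12\left(1+\frac1{\rho(\mathbf{PD}_{\mathbf h})}\right),\qquad\text{where}\quad \rho(\mathbf{D})=\max_{i\ne j}\frac{|\mathbf{d}_i^T\mathbf{d}_j|}{\|\mathbf{d}_i\|_2^2} \tag{2}$$

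is the one-sided coherence and $\mathbf{P}$ is any invertible preconditioner. They treat the all-plus pattern, and ask at the end of [1] what other patterns would require of $\mathbf{A}$.

We reverse this question. Suppose that all we know about $\mathbf{A}$ is that its mutual coherence $\mu(\mathbf{A})=\max_{i\neq j}|\mathbf{a}_i^T\mathbf{a}_j|$ is at most $\mu$. Must *some* pattern be good? Can it match the bound $\frac12(1+1/\mu)$ known for $\ell_1$ minimization [3], [4]?

The choice of pattern matters. The matrix $[\mathbf{I}_n,\ n^{-1/2}\mathbf{1}_n]$ is non-negative and has coherence $n^{-1/2}$. Yet the all-plus pattern is not 1-good, since the last column is a positive combination of the others. This example also shows that Theorem 2.1 of [5], which replaces $\rho$ in (2) by $\mu(\mathbf A)$ and would answer our question at once, is incorrect as stated. Its proof assumes that rescaling individual vertices preserves the neighborliness of a polytope.

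Let $s^*(k,\mu)$ be the largest $s$ such that every matrix with $k$ unit columns and coherence at most $\mu$ has an $s$-good pattern. The number of rows is unrestricted. We determine $s^*(k,\mu)$ up to logarithmic factors. For $k\approx\mu^{-\alpha}$ and $\mu\to0$ the outcome is as follows.

| Range | Worst-case guarantee from (2), with the best $\mathbf{h}$ and $\mathbf{P}$ | $s^*(k,\mu)$ |
|---|---|---|
| $2<\alpha<5/2$ | $\mu^{-(3-\alpha)+o(1)}$ | $(1-o(1))/(2\mu)$ |
| $5/2\le\alpha<3$ | $\mu^{-(3-\alpha)+o(1)}$ | $\mu^{-2(3-\alpha)+o(1)}$ |
| $\alpha>3$ | $0$ | $0$ |

Several lines of earlier work are related. Uniqueness for a given pattern is described by neighborliness and by null-space conditions [6], [7]. Column signs have been chosen in order to lower the average coherence of a frame [8], and to make a frame span positively [9]. In geometric terms, our question is McMullen's problem of making a point set convex or neighborly by a projective map, with general position replaced by incoherence. Under general position alone, the number of points that can always be handled is linear in the dimension [10], [11]. We know of no earlier treatment of the incoherent case.

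Section II develops the tools. Section III proves that a random half-space gives a good pattern. Section IV proves the matching upper bound and determines the reach of (2).

## II. The Null-Space and a Random Half-Space

In this section and the next we assume

$$\mu(\mathbf{A})\le\mu\le\tfrac12,\qquad k\ge\mu^{-2}. \tag{3}$$

A matrix with fewer columns can be padded with new orthonormal columns in new coordinates, so our existence result covers it as well, with $k$ replaced by $\lceil\mu^{-2}\rceil$. Throughout, $L=\ln(2k)$, and $c,C$ denote positive absolute constants. We write

$$\mathbf{G}=\mathbf{A}^T\mathbf{A}=\mathbf{I}+\mathbf{E},\qquad \mathbf{g}=\mathbf{A}^T\gamma,$$

where $\gamma$ is a standard Gaussian vector in $\mathbb{R}^n$. Thus $|E_{ij}|\le\mu$, and $\mathbf{g}$ has covariance $\mathbf{G}$. Every $\delta$ in the null-space of $\mathbf{A}$ satisfies

$$\mathbf{g}^T\delta=0,\qquad \delta=-\mathbf{E}\delta,\qquad \|\delta\|_\infty\le\mu\|\delta\|_1. \tag{4}$$

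We say that $\delta$ *violates* $\sigma$ at $j$ if $\sigma_j\delta_j<0$. The first lemma is standard (see [7]).

*Lemma 1:* A pattern $\sigma$ is $s$-good if and only if every non-zero null vector violates it at more than $s$ indices.

*Proof:* If $\mathbf{x}\ne\mathbf{x}'$ both solve (1), then $\mathbf{x}'-\mathbf{x}$ violates $\sigma$ only on the support of $\mathbf{x}$. Conversely, let a null vector $\delta\neq\mathbf 0$ violate $\sigma$ exactly on $S$. Let $\mathbf{x}$ equal $-\delta$ on $S$ and zero elsewhere. Then $\mathbf{x}$ and $\mathbf{x}+\delta$ both solve (1) with $\mathbf{b}=\mathbf{Ax}$. □

The next lemma shows that the large entries of a null vector have few possible configurations. It uses Maurey's empirical method. This step, and the chaining built on it in Section III, follow a scheme familiar from Rudelson and Vershynin [12].

*Lemma 2:* There are sets $\mathcal{Z}_0=\{\mathbf{0}\},\mathcal{Z}_1,\mathcal{Z}_2,\ldots\subset\mathbb{R}^k$, with $\ln|\mathcal{Z}_t|\le3\cdot4^tL^2$, that have the following property. For every null vector $\delta$ with $\|\delta\|_1=1$ and every $t$, some $\mathbf{z}\in\mathcal{Z}_t$ has each $z_j$ between $0$ and $\delta_j$, and satisfies $\|\delta-\mathbf{z}\|_\infty\le2^{1-t}\mu$.

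*Proof:* For $t=0$ use (4). For $t\ge1$, choose an index $j$ with probability $|\delta_j|$, and let $\mathbf{y}$ be $-\mathrm{sign}(\delta_j)$ times the $j$-th column of $\mathbf{E}$. Then $\mathbb{E}\mathbf{y}=\delta$ and $\|\mathbf{y}\|_\infty\le\mu$. Let $\mathbf{v}$ be the average of $m=\lfloor2\cdot4^tL\rfloor+1$ independent copies of $\mathbf y$. Hoeffding's inequality gives

$$\Pr\left(\|\mathbf{v}-\delta\|_\infty>2^{-t}\mu\right)\le2k\,e^{-m/(2\cdot4^t)}<1 .$$

So some average $\mathbf v$ of $m$ signed columns of $\mathbf{E}$ is within $2^{-t}\mu$ of $\delta$. The vector with entries $z_j=\mathrm{sign}(v_j)\max\{|v_j|-2^{-t}\mu,0\}$ then has both required properties. Let $\mathcal Z_t$ consist of the vectors obtained in this way from all averages of $m$ signed columns. There are at most $(2k)^m$ of them, and $m\le3\cdot4^tL$. □

We next compare small groups of entries of $\mathbf{g}$ with independent variables.

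*Lemma 3:* Let $J$ be an index set with $|J|\mu\le1-\eta$, where $\eta>0$, and let $\xi$ be standard Gaussian in $\mathbb{R}^J$. For every Borel set $\mathcal{B}$,

$$\Pr(\mathbf{g}_J\in\mathcal{B})\le\eta^{-1/4}\Pr(\xi\in\mathcal{B})^{1/2}.$$

*Proof:* Let $1+\lambda_i$ be the eigenvalues of the principal submatrix $\mathbf{G}_J$. Then $\sum\lambda_i^2\le|J|^2\mu^2\le1-\eta$. If $f$ and $f_0$ are the densities of $\mathbf{g}_J$ and $\xi$, integration in an eigenbasis gives

$$\int f^2/f_0=\prod_i(1-\lambda_i^2)^{-1/2}\le\Big(1-\sum_i\lambda_i^2\Big)^{-1/2}\le\eta^{-1/2}.$$

The claim follows by the Cauchy–Schwarz inequality. □

The main difficulty comes from columns close to the boundary of the half-space, for which $|g_j|$ is small. We compensate for them using the following odd function. For $0<\tau\le\frac12$, put

$$\psi(x)=\begin{cases}\mathrm{sign}(x), & |x|\le\tau,\\ -\kappa\,\mathrm{sign}(x), & \tau<|x|\le2\tau,\\ 0,& |x|>2\tau,\end{cases}$$

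where $\kappa$ is chosen so that $\mathbb{E}\,\xi\psi(\xi)=0$ for a standard normal $\xi$. Explicitly, $\kappa=1/(u+u^2+u^3)<1$ with $u=e^{-\tau^2/2}$. Hence

$$\mathbb{E}\,\xi^l\psi(\xi)=0\quad(l=0,1,2),\qquad \mathbb{E}|\psi(\xi)|^m\le2\tau\quad(m\ge1). \tag{5}$$

Moreover, for $x\neq0$, the number $2x/\tau+\psi(x)$ has the sign of $x$ and modulus at least $1$. We apply $\psi$ to vectors entry by entry.

*Lemma 4:* Let $p$ be the smallest even integer with $p\ge L$, and let $0<\beta\le1$. Suppose that $p^4\mu\le1$ and $e^3p\mu\le\beta$, and set

$$\tau=\frac{\beta^2}{4e^6\,p\,k\mu^2}. \tag{6}$$

Then $\|\mathbf{E}\psi(\mathbf{g})\|_\infty\le\beta$ with probability at least $1-2/k$.

*Proof:* We first bound mixed moments. Take a set $J$ with $|J|\le p$ and integer exponents $m_i\ge1$ for $i\in J$, exactly $r$ of which equal $1$. Put $\eta=p^2\mu\le1$. The density of $\mathbf{g}_J$ relative to the standard Gaussian measure is

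$$\det(\mathbf{G}_J)^{-1/2}e^{Q(\mathbf{x})},\qquad Q(\mathbf{x})=\tfrac12\mathbf{x}^T(\mathbf{I}-\mathbf{G}_J^{-1})\mathbf{x}.$$

Since $\|\mathbf{G}_J-\mathbf{I}\|\le p\mu\le\frac12$, we have $\det(\mathbf{G}_J)^{-1/2}\le e^\eta$, and $|Q|\le\eta$ on $[-1,1]^J$. This cube contains the support of $\prod\psi(x_i)^{m_i}$.

Expand $e^Q=\sum_lQ^l/l!$. If $2l<3r$, each monomial of $Q^l$ has degree at most two in some variable with $m_i=1$, so it contributes zero by (5). On the cube, the remaining terms sum to at most $\eta^{3r/2}e^\eta$ in modulus. Therefore

$$\Big|\mathbb{E}\prod_{i\in J}\psi(g_i)^{m_i}\Big|\le e^2\,\eta^{3r/2}(2\tau)^{|J|}. \tag{7}$$

Now let $X=\sum_iE_{ji}\psi(g_i)$ for a fixed $j$, and put $\lambda=e^3p/\beta$. Our assumptions give $\eta^{3/2}\le p\mu\le\lambda\mu\le1$. Expand $X^p$ by the multinomial theorem, apply (7), and drop the restriction that the exponents sum to $p$. This yields

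$$\frac{\lambda^p}{p!}\,\mathbb{E}X^p\le e^2\Big(1+2\tau\eta^{3/2}\lambda\mu+2\tau\sum_{m\ge2}\frac{(\lambda\mu)^m}{m!}\Big)^k\le e^{2+4k\tau\lambda^2\mu^2}=e^{2+p}.$$

By Markov's inequality,

$$\Pr(|X|>\beta)\le p!\,(e^3p)^{-p}e^{2+p}\le e^{2-2p}\le\frac{2}{k^2}.$$

A union bound over $j$ completes the proof. □

## III. Uniqueness Under Well-Chosen Signs

We can now prove the main result. It requires no positivity of $\mathbf{A}$ and no bound on its spectral norm.

*Theorem 1:* There is an absolute constant $c>0$ with the following property. Assume (3), let $0<\epsilon\le\frac12$, and let $s\ge1$ be an integer with

$$s\le\min\left\{\frac{1-\epsilon}{2\mu},\ \frac{c\,\epsilon^8}{k^2\mu^6L^6}\right\}. \tag{8}$$

Then $\sigma=\mathrm{sign}(\mathbf{A}^T\gamma)$ is $s$-good with probability at least $1-5/k$.

*Proof:* We fix the parameters, list four events of high probability, and show that they imply the condition of Lemma 1.

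*Parameters.* From $s\ge1$, (3) and (8) we get $\mu L^3\le k\mu^3L^3\le\sqrt c\,\epsilon^4$. For small $c$ this makes $\mu$ small and gives $k\le\mu^{-3}$, so that $p\le2L\le2\ln(2\mu^{-3})$. Consequently Lemma 4 applies with $\beta=\epsilon/8$, and $4/\epsilon\le1/\mu\le k$. Let $\tau$ be given by (6). Then

$$\tau\le\epsilon/48,\qquad 1/\tau\le CLk\mu^2/\epsilon^2. \tag{9}$$

Put $q=(2+\epsilon)s$. We have $q\le3s$, $q\mu\le1-\epsilon/2$ and $\lceil q\rceil\mu\le1-\epsilon/4$. Let $T$ be the largest integer $t\ge1$ with $1000\cdot4^tL^2\le\epsilon^2s$, and let $T=0$ if there is none. In both cases

$$T\le L,\qquad 2^{-T}\le\frac{64L}{\epsilon\sqrt s}. \tag{10}$$

*Events.* Consider the following statements.

- (E1) $0<|g_j|\le2\sqrt L$ for all $j$.
- (E2) $\|\mathbf{E}\psi(\mathbf{g})\|_\infty\le\epsilon/8$.
- (E3) For all $1\le t\le T$ and $\mathbf{z}\in\mathcal{Z}_t$: if $\|\mathbf{z}\|_0\ge q$, then $\mathbf{z}$ violates $\sigma$ at more than $s$ indices; if $\|\mathbf{z}\|_0<q$, then at most $\epsilon s/4$ indices in its support have $|g_j|\le2\tau$.
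- (E4) For all $1\le t\le T$, $\mathbf{z}\in\mathcal{Z}_t$ and $\mathbf{z}'\in\mathcal{Z}_{t-1}$, we have $|\mathbf{g}^T(\mathbf{z}-\mathbf{z}')|\le4\cdot2^tL\,\|\mathbf{A}(\mathbf{z}-\mathbf{z}')\|_2$.

By the Gaussian tail bound, (E1) fails with probability at most $1/k$, and (E4) fails with probability at most

$$\sum_{t\ge1}e^{4\cdot4^tL^2}\cdot2e^{-8\cdot4^tL^2}\le1/k.$$

By Lemma 4, (E2) fails with probability at most $2/k$.

For (E3), which is vacuous when $T=0$, fix $\mathbf{z}$ and first replace the $g_j$ by independent standard normals. If $\|\mathbf{z}\|_0\ge q$, select $N=\lceil q\rceil$ indices of its support. The number of violations among them is binomial with mean $N/2\ge s+N\epsilon/6$. By Hoeffding's inequality, it is at most $s$ with probability at most $e^{-\epsilon^2s/9}$. If $\|\mathbf{z}\|_0<q$, the number of support indices with $|g_j|\le2\tau$ has mean at most $6\tau s\le\epsilon s/8$. It exceeds $\epsilon s/4$ with probability at most $e^{-\epsilon^2s/96}$.

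In either case, Lemma 3 with $\eta=\epsilon/4$ bounds the true failure probability by $k^{1/4}e^{-\epsilon^2s/192}$. Since $\epsilon^2s/192\ge5\cdot4^TL^2$, (E3) fails with probability at most $Tk^{1/4}e^{-2\cdot4^TL^2}\le1/k$. We assume from now on that all four events hold.

*The large entries of a null vector.* Suppose that a null vector $\delta$ with $\|\delta\|_1=1$ violates $\sigma$ exactly on a set $S$ with $|S|\le s$. Take its approximations $\mathbf{z}_0,\dots,\mathbf{z}_T$ from Lemma 2. Each of them violates $\sigma$ only within $S$, so (E3) gives $\|\mathbf{z}_t\|_0<q$.

The increment $\mathbf{u}=\mathbf{z}_t-\mathbf{z}_{t-1}$ therefore has fewer than $2q$ non-zeros. Both approximations lie on the same side of $\delta$ in each coordinate, so $\|\mathbf u\|_\infty\le2^{2-t}\mu$. Hence

$$\|\mathbf{Au}\|_2^2\le(1+2q\mu)\|\mathbf{u}\|_2^2\le18s\,(2^{2-t}\mu)^2 .$$

By (E4), $|\mathbf{g}^T\mathbf{u}|\le68L\mu\sqrt s$. Summing over $t$, we obtain

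$$|\mathbf{g}^T\mathbf{z}_T|\le68L^2\mu\sqrt s. \tag{11}$$

The entries of $\mathbf{z}_T$ have modulus at most $\mu$, by (4). Using (E3) once more,

$$\|\mathbf{z}_T\|_1\le q\mu\le1-\frac\epsilon2,\qquad |\psi(\mathbf{g})^T\mathbf{z}_T|\le\frac{\epsilon s\mu}{4}\le\frac\epsilon8. \tag{12}$$

*The small entries.* Put

$$\mathbf{r}=\delta-\mathbf{z}_T,\qquad \mathbf{w}=2\mathbf{g}/\tau+\psi(\mathbf{g}).$$

We estimate $\mathbf{w}^T\mathbf{r}$ in two ways. By (4) and (E2), $\mathbf{g}^T\delta=0$ and $|\psi(\mathbf{g})^T\delta|=|\delta^T\mathbf{E}\psi(\mathbf{g})|\le\epsilon/8$. Together with (11) and (12), this gives

$$\mathbf{w}^T\mathbf{r}\le\frac\epsilon4+\frac{136L^2\mu\sqrt s}{\tau}. \tag{13}$$

On the other hand, $\mathbf{w}$ has sign pattern $\sigma$, and $1\le|w_j|\le5\sqrt L/\tau$. The vector $\mathbf{r}$ violates $\sigma$ only within $S$. It satisfies $\|\mathbf{r}\|_\infty\le2^{1-T}\mu$ and $\|\mathbf{r}\|_1=1-\|\mathbf{z}_T\|_1\ge\epsilon/2$. So, by (10),

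$$\mathbf{w}^T\mathbf{r}=\sum_j|w_jr_j|-2\sum_{j\in S}|w_jr_j|\ge\frac\epsilon2-\frac{1280L^{3/2}\mu\sqrt s}{\epsilon\tau}. \tag{14}$$

Comparing (13) with (14), and using (9) and then (8), we get

$$\epsilon^4\le Ck\mu^3L^3\sqrt s\le C\sqrt c\,\epsilon^4,$$

where $C$ does not depend on $c$. This is false for small $c$. No such $\delta$ exists, and Lemma 1 completes the proof. □

Two remarks are in order.

- The pattern costs one matrix-vector product. Once drawn, it serves all supports of size $s$ and all magnitudes simultaneously.
- Independent random signs would not work. By Lemma 1 and Gordan's theorem, even a 0-good pattern must be the sign pattern of a vector in the row space. There are at most $2\sum_{i<n}\binom{k-1}{i}$ such patterns [13], a vanishing fraction of all patterns when $k\ge3n\to\infty$.

## IV. Limits of the Choice of Signs

### A. Matrices for Which Every Pattern Fails

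The second term in (8) is forced by random matrices. The reason is that all the cells

$$\mathcal{C}_\sigma=\{\mathbf{h}:\ \sigma_j\mathbf{a}_j^T\mathbf{h}\ge0\ \text{ for all } j\}$$

are narrow. This fact is known from one-bit compressed sensing [14, Theorem 2], and we include a short proof of the form that we need.

*Lemma 5:* Let $n\ge8L$ and $k\ge8nL$, and let the columns of $\mathbf{A}$ be independent and uniform on the unit sphere. With probability at least $1-1/k$:

- (a) $\mu(\mathbf{A})\le\sqrt{8L/n}$;
- (b) $k/(16n)\le\|\mathbf{A}^T\mathbf{h}\|_2^2\le9k/n$ for all unit vectors $\mathbf{h}$;
- (c) for every $\sigma$, any two unit vectors in $\mathcal{C}_\sigma$ are at distance at most $\theta=4\pi nL/k$.

*Proof:* The assumptions imply $L\ge4$, $k\ge32n$ and $\theta\le\pi/2$. Part (a) fails with probability at most $k^2e^{-4L}$, since $\Pr(|\mathbf{a}_i^T\mathbf{a}_j|>x)\le2e^{-nx^2/2}$.

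For (b), obtain $\mathbf{A}$ by normalizing the columns of a standard Gaussian matrix. The singular values of that matrix lie within $\sqrt n+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ [15, Theorem II.13]. Taking $x=\sqrt k/4$ puts them in $[\sqrt k/2,3\sqrt k/2]$. By the Chernoff bound, all its column norms lie in $[\sqrt n/2,2\sqrt n]$, except with probability $2ke^{-n/4}\le1/(2k)$. These two facts give (b).

For (c), almost surely any $n$ columns are independent. Each non-zero cell is then a pointed cone, generated by unit normals to sets of $n-1$ columns. There are at most $4k^{2n-2}$ pairs of such normals. Fix a pair and condition on the columns defining it. If its angle exceeds $\theta$, each of the at least $k/2$ remaining hyperplanes $\mathbf{a}_j^\perp$ strictly separates the pair with probability at least $\theta/\pi$, independently. The probability that some such pair remains unseparated is therefore at most

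$$4k^{2n-2}e^{-2nL}\le k^{-2}.$$

Otherwise, any two generators of a cell have inner product at least $\cos\theta\ge0$. Expanding in the generators and using the triangle inequality, we get $\mathbf{h}^T\mathbf{h}'\ge\cos\theta\,\|\mathbf{h}\|_2\|\mathbf{h}'\|_2$ throughout the cell, which gives (c). The failure probabilities sum to less than $1/k$. □

*Theorem 2:* Let $\mathbf{A}$ satisfy the conclusions of Lemma 5. If some pattern is $s$-good and $s\,\mu(\mathbf{A})\le1$, then

$$s\le\frac{512\pi^2\,n^3L^2}{k^2}.$$

*Proof:* Let $\sigma$ be $s$-good. Since the null-space is non-trivial, Lemma 1 gives $s<k$. For each $S$ with $|S|\le s$ there is a unit vector $\mathbf{h}_S$ such that

$$\mathbf{a}_j^T\mathbf{h}_S=0\quad(j\in S),\qquad \sigma_j\mathbf{a}_j^T\mathbf{h}_S>0\quad(j\notin S). \tag{15}$$

Otherwise, by Gordan's theorem, a non-trivial non-negative combination of the vectors $\sigma_j\mathbf{a}_j$, $j\notin S$, would lie in the span of the columns indexed by $S$. This would give a non-zero null vector violating $\sigma$ only within $S$.

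Let $S$ index the $s$ entries of $\mathbf{A}^T\mathbf{h}_\emptyset$ of largest modulus, and let $\mathbf A_S$ consist of the corresponding columns. Both $\mathbf{h}_\emptyset$ and $\mathbf{h}_S$ lie in $\mathcal{C}_\sigma$. By (b) and (c),

$$\frac{s}{16n}\le\|\mathbf{A}_S^T\mathbf{h}_\emptyset\|_2^2=\|\mathbf{A}_S^T(\mathbf{h}_\emptyset-\mathbf{h}_S)\|_2^2\le\big(1+s\,\mu(\mathbf{A})\big)\theta^2\le2\theta^2 .$$

Substituting the value of $\theta$ gives the claim. □

### B. The Worst-Case Sparsity Bound

*Theorem 3:* For $0<\mu\le\frac12$, $k\ge\mu^{-2}$ and $0<\epsilon\le\frac12$,

$$\left\lfloor\min\left\{\frac{1-\epsilon}{2\mu},\ \frac{c\,\epsilon^8}{k^2\mu^6L^6}\right\}\right\rfloor\le s^*(k,\mu)\le\min\left\{\frac1{2\mu},\ \frac{CL^5}{k^2\mu^6}\right\}.$$

*Proof:* The lower bound follows from Theorem 1 when it is positive. When it is zero, it suffices to note that $\mathrm{sign}(\mathbf{g})$ is almost surely 0-good, because $\mathbf{g}^T\delta=0$ on the null-space.

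For the first upper bound, let $m=\lceil1/\mu\rceil$. Take the $m+1$ vertices of a regular simplex, whose inner products are $-1/m$, and pad with orthonormal columns in new coordinates. The indicator vector of the simplex and its negative are both null vectors. Any pattern is violated by one of them at no more than $(m+1)/2$ indices. Hence $s^*\le(m-1)/2<1/(2\mu)$.

For the second upper bound, let $n=\lceil8L/\mu^2\rceil\le9L/\mu^2$. If $k\ge8nL$, Lemma 5 supplies a matrix of coherence at most $\mu$, and Theorem 2 applies to it with $s=s^*$. If $k<8nL$, then $k\mu^2<72L^2$, and the second bound follows from the first once $C\ge72^2$. □

In particular, as $\mu\to0$,

$$s^*(k,\mu)=\frac{1-o(1)}{2\mu}\quad\text{for}\quad \mu^{-2}\le k\le\frac{\mu^{-5/2}}{\ln^4(1/\mu)},$$

while $s^*(k,\mu)=0$ for $k\ge\mu^{-3}\ln^3(1/\mu)$.

These results have a geometric reading. The columns of $\mathbf{D}_{\mathbf h}$ are the points where the lines $\mathbb{R}\mathbf{a}_j$ meet the hyperplane $\{\mathbf{y}:\mathbf{h}^T\mathbf{y}=1\}$. By (15) and Lemma 1, for $s\geq1$ the pattern $\mathrm{sign}(\mathbf A^T\mathbf h)$ is $s$-good exactly when these points are the distinct vertices of an $s$-neighborly polytope. So, under (3), a random hyperplane cuts any $k\le c\mu^{-3}L^{-3}$ lines of coherence $\mu$ in points in convex position, with probability at least $1-5/k$. For $k$ random lines in $\mathbb{R}^n$, Theorems 1 and 2 locate the threshold for the existence of such a hyperplane at $k=n^{3/2+o(1)}$.

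### C. The Reach of One-Sided Coherence

We finally show that Theorem 1 cannot be obtained by tuning $\mathbf{h}$ and $\mathbf{P}$ in (2).

*Theorem 4:*

- (i) Assume (3), with $k\le\mu^{-3}$ and $\mu$ below an absolute constant. Then some $\mathbf{h}$ satisfies $\rho(\mathbf{D}_{\mathbf h})\le Ck\mu^3L^{3/2}$.
- (ii) Let $n,k$ be as in Lemma 5, and let $\mathbf{A}$ satisfy its conclusions. Then every admissible $\mathbf{h}$ and every invertible $\mathbf{P}$ satisfy $1/\rho(\mathbf{PD}_{\mathbf h})\le C(1+n^{3/2}L/k)$.

*Proof:* For (i), choose $\gamma$ satisfying (E1) and the conclusion of Lemma 4 with $\beta=\frac12$. Put $\mathbf{h}=2\gamma/\tau+\mathbf{A}\psi(\mathbf{g})$. All entries of

$$\mathbf{v}=\mathbf{A}^T\mathbf{h}=2\mathbf{g}/\tau+\psi(\mathbf{g})+\mathbf{E}\psi(\mathbf{g})$$

have modulus between $\frac12$ and $6\sqrt L/\tau$. Hence $\rho(\mathbf{D}_{\mathbf h})=\max_{i\ne j}|G_{ij}v_i/v_j|\le12\mu\sqrt L/\tau$, and (6) gives the claim.

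For (ii), normalize $\|\mathbf{h}\|_2=1$, and write $\mathbf{v}=\mathbf{A}^T\mathbf{h}$ and $\rho=\rho(\mathbf{PD}_{\mathbf h})$. Note that $\rho>0$, since $k>n$. By (b), some index $i$ has $|v_i|\ge1/(4\sqrt n)$. Put

$$\mathbf{h}'=\mathbf{h}+\frac{\mathbf{P}^T\mathbf{P}\mathbf{d}_i}{\rho\,\|\mathbf{P}\mathbf{d}_i\|_2^2}.$$

Then $\mathbf{d}_i^T\mathbf{h}'=1+1/\rho$, and $0\le\mathbf{d}_j^T\mathbf{h}'\le2$ for $j\neq i$. Thus $\mathbf{h}$ and $\mathbf{h}'$ lie in the same cell. By (b),

$$\frac{k}{16n}\|\mathbf{h}'\|_2^2\le\|\mathbf{A}^T\mathbf{h}'\|_2^2\le4\|\mathbf{v}\|_2^2+\|\mathbf{h}'\|_2^2\le\frac{36k}{n}+\|\mathbf{h}'\|_2^2 .$$

Since $k\ge32n$, it follows that $\|\mathbf{h}'\|_2\le34$. Now (c) gives

$$|v_i|\,(1+1/\rho)=|\mathbf{a}_i^T\mathbf{h}'|\le34\,(|v_i|+\theta).$$

Hence $1+1/\rho\le34(1+4\sqrt n\,\theta)$, as required. □

With $n=\lceil8L/\mu^2\rceil$, the bound in (ii) becomes $C\big(1+L^{5/2}/(k\mu^3)\big)$. Together with (i), this establishes the middle column of the table in Section I. Just below $k=\mu^{-5/2}$, for example, there are matrices for which (2) certifies only about $\mu^{-1/2}$ non-zeros, although uniqueness holds for nearly $1/(2\mu)$.

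## V. Conclusions

Mutual coherence alone does not make a prescribed sign pattern good. When the pattern may be chosen, it does yield uniqueness, at a sparsity level that depends on the number of columns. Sign constraints asymptotically match the coherence guarantee of Basis Pursuit up to about $\mu^{-5/2}$ columns, and they provide a guarantee up to about $\mu^{-3}$ columns. Both exponents are sharp.

Some questions remain. For fixed $\epsilon$, the two bounds in Theorem 3 differ by a factor of order $L^{11}$ in the decaying range, and we have not determined the correct power of the logarithm. Our pattern is random, and Theorem 4 shows that (2) cannot always certify it, so a deterministic construction or a stronger efficient certificate would be useful. Finally, the stability of sign-constrained least squares under these patterns remains to be quantified.
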